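# Selecting the depth of a neural network by marginal likelihood: A power law for ANN-GARCH models

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the order of the marginal likelihood of a volatility model whose parameters are driven by a logistic artificial neural network (ANN) of any fixed architecture. Unless the network reproduces the true dynamics exactly, its marginal log-likelihood falls short of the true log-likelihood by a power of the sample size $T$, up to logarithmic factors. Under Gaussian priors the power is rational and does not depend on the law of the inputs. This covers networks with superfluous layers, for which the usual $\log T$ penalty turns out to be wrong. As a consequence, the marginal likelihood selects the true depth whatever the widths. It is, however, not unimodal in the depth: many superfluous layers can be preferred to a single one. For the two structures of the ANN-GARCH model, we prove that superfluous layers cost exactly the order $T^{1/3}$ and slow posterior convergence to the rate $T^{-1/3}$.

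**JEL classification:** C11, C22, C45, C52, C58

**Keywords:** Marginal likelihood, Neural network, Depth selection, GARCH, Singular models

## 1 Introduction

Artificial neural networks (ANNs) are a convenient way of letting the parameters of a time series model respond to observed variables. In the ANN-GARCH process of Dufays and Nongni (2018), a deep logistic network drives the long-run variance and the persistence of a GARCH equation. Depth is one of the main features separating this process from earlier smooth transition models (e.g., Medeiros and Veiga (2009)). It is chosen by maximizing the marginal log-likelihood (MLL), in the tradition of MacKay (1992). One therefore needs to know whether this criterion finds the right depth, and what a difference between two MLLs measures.

Standard theory describes two situations. If a model contains the data generating process, its MLL falls short of the true log-likelihood by a multiple of $\log T$. This holds for regular models (Schwarz, 1978) and for singular models with a compact parameter set (Watanabe, 2009; Drton and Plummer, 2017). If the model stays away from the truth, the shortfall is proportional to $T$.

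A logistic network with too many layers is in neither situation. It cannot reproduce a shallower network, which is the minimality property that Dufays and Nongni (2018) study for up to three layers. Yet it can come arbitrarily close, because a logistic node is almost linear on a small signal and a large outgoing weight can restore the scale. The truth thus lies at infinity in the parameter space.

This paper determines the order of the MLL in this third situation. We attach a rational number $\kappa$ to every architecture and every analytic function that the architecture cannot reproduce. Under a Gaussian prior, the shortfall of the MLL is $T^{1/(1+\kappa)}$ up to logarithmic factors. No condition is placed on the widths, on identification or on the Fisher information. We then obtain three results on depth.

1. The MLL selects the true depth, and the log Bayes factor against any other depth grows at least like a power of $T$.
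2. Among networks that are too deep, the MLL can reward complexity. If layers of four or more nodes are appended to the true network, sufficiently many of them are overwhelmingly preferred to one.
3. For the two ANN-GARCH structures, $\kappa=2$ for any number of superfluous layers, and there is no logarithmic factor. The shortfall has order $T^{1/3}$.

The closest work on the marginal likelihood is Nagayasu and Watanabe (2023). They show that superfluous ReLU layers cost at most a multiple of $\log T$, using the fact that such layers can transmit a signal exactly. Hanin and Zlokapa (2023) and Hanin and Jiang (2026) study linear or weakly nonlinear networks whose size grows with the sample. Petersen et al. (2021) prove that sets of networks are not closed and that weights diverge when a missing limit is approached. Bioli et al. (2026) rule out such divergence near irreducible shallow networks. None of these papers gives the order of the MLL of a logistic network that is too deep.

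Our statistical mechanism has two precedents. One is the non-local priors of Johnson and Rossell (2010), which are designed to accelerate Bayes factors in favour of a null hypothesis. The other is the balance between approximation and prior mass in van der Vaart and van Zanten (2008). The new difficulty is to obtain matching bounds over all the ways in which the weights of a deep network can diverge.

Section 2 sets out the model. Section 3 establishes the power law and Section 4 applies it to the choice of the depth. Section 5 concludes, and Appendix A contains the proofs.

## 2 Model definition and assumptions

### 2.1 Model specification

Let $f(u)=(1+e^{-u})^{-1}$ and let $N=(N_1,N_2)$ map $\mathbb R^d$ to $\mathbb R^2$. Given inputs $x_t$ and $\alpha\in(0,1)$, the model is

$$
y_t=\sigma_t\eta_t,\qquad \sigma_t^2=\bar\omega_t+\phi_t(\sigma_{t-1}^2-\bar\omega_t)+\alpha(y_{t-1}^2-\sigma_{t-1}^2), \tag{1}
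$$

with $\bar\omega_t=-\log f(N_1(x_t))$ and $\phi_t=\alpha+(1-\alpha)f(N_2(x_t))$. The sign in $\bar\omega_t$ is chosen to make it positive. Equivalently,

$$
\sigma_t^2=w(x_t)+\beta(x_t)\sigma_{t-1}^2+\alpha y_{t-1}^2, \tag{2}
$$

where $\beta=(1-\alpha)f(N_2)$ and $w=-(1-\alpha)(1-f(N_2))\log f(N_1)$. The initial returns and the initial variance $\sigma_0^2>0$ are fixed and common to all models.

### 2.2 ANN structure

An *architecture* $\mathcal A$ of depth $L\ge0$ consists of $d$ input nodes, $L$ hidden layers, two output nodes and a set of edges between consecutive layers. A hidden node $j$ computes the pre-activation $u_j=b_j+\sum_iW_{ji}h_i$ from the values $h_i$ of its parents, and returns $h_j=f(u_j)$. Output nodes return their pre-activations. The vector $\theta$ collects all weights and biases, $N_\theta$ is the resulting function and $|\cdot|$ is the maximum norm.

Dufays and Nongni (2018) use two architectures. The *one factor* structure has a single node in each hidden layer. The *multiple factor* structure sends each input through its own chain of $L$ nodes, and both outputs read the ends of all the chains. For $L=0$ it is an affine map.

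### 2.3 Data and priors

The data follow (1) with $\alpha=\alpha^*\in(0,1)$ and $N=N^*$, where $N^*$ is real analytic on $\mathbb R^d$. Every logistic network has this property. Starred symbols refer to the true process. We say that $\mathcal A$ *realizes* $N^*$ if $N_\theta=N^*$ for some $\theta$.

A *box* is a product of compact intervals of positive length. Fix $K>0$ and let $[y]$ be the point of $[-K,K]$ nearest to $y$.

**Assumption 1.** *For some $0\le p\le d$, the inputs are $x_t=(\xi_t,[y_{t-1}],\dots,[y_{t-p}])\in\mathcal X=[-K,K]^d$. Let $\mathcal F_t$ be generated by $y_1,\dots,y_t,\xi_1,\dots,\xi_{t+1}$. The innovation $\eta_t$ is standard normal and independent of $\mathcal F_{t-1}$. The conditional law of $\xi_{t+1}$ given $\mathcal F_{t-1}$ and $y_t$ dominates a fixed positive multiple of Lebesgue measure on a fixed box $Q_0$.*

The inputs may thus include winsorized lagged returns, as well as explanatory variables that react to past returns. They need not be stationary.

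**Assumption 2.** *Under the prior $\Pi$, $\alpha$ and $\theta$ are independent. The density of $\alpha$ is bounded, continuous and positive on $(0,1)$. For some $q,c,C>0$, the density of $\theta$ satisfies*
$$c\,e^{-C|\theta|^q}\le\pi(\theta)\le C\,e^{-c|\theta|^q}.$$

Gaussian priors have $q=2$ and Laplace priors have $q=1$.

Let $\mathcal L_T(\theta,\alpha)$ be the product of the Gaussian conditional densities of $y_1,\dots,y_T$, and let $\mathcal L_T^*$ be its true counterpart. The *penalty* of $\mathcal A$ is

$$
F_T(\mathcal A)=\log\mathcal L_T^*-\mathrm{MLL}_T(\mathcal A),\qquad \mathrm{MLL}_T(\mathcal A)=\log\int\mathcal L_T\,d\Pi .
$$

Every log Bayes factor is a difference of two penalties. We write $X_T\lesssim Y_T$ if for every $\delta>0$ there is $C>0$ such that $\mathbb P(X_T\le CY_T)\ge1-\delta$ for all large $T$. We write $X_T\asymp Y_T$ if this holds in both directions.

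## 3 Marginal likelihood of a given network

We use two measures of the error of a network. The first is the largest error,
$$E(\theta)=\max_{x\in\mathcal X}|N_\theta(x)-N^*(x)|.$$
The second is the median error on the box $Q=Q_0\times[-K,K]^p$, capped at one:
$$D(\theta)=\max\Big\{\varepsilon\in[0,1]:\ \mathrm{Leb}\{x\in Q:|N_\theta(x)-N^*(x)|\ge\varepsilon\}\ge\tfrac12\mathrm{Leb}(Q)\Big\}.$$

A small $E$ guarantees a high likelihood, while a large $D$ guarantees a low one. For an individual network the two can be far apart, since large weights create narrow spikes. The first theorem shows that their best values nevertheless obey the same power law.

**Theorem 1.** *Suppose that $\mathcal A$ does not realize $N^*$. There are a rational number $\kappa\ge0$ and constants $c,C>0$, $\nu\ge0$ such that, for all $R\ge2$,*

$$
c\,R^{-\kappa}(\log R)^{-\nu}\le\inf_{|\theta|\le R}D(\theta)\le\inf_{|\theta|\le R}E(\theta)\le C\,R^{-\kappa}. \tag{3}
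$$

*This holds for any boxes $Q\subset\mathcal X$, and $\kappa=\kappa(\mathcal A,N^*)$ does not depend on them.*

*Proof.* Given in Appendix A.1. □

The number $\kappa$ governs both the marginal likelihood and the posterior distribution.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) If $\mathcal A$ realizes $N^*$, then $F_T(\mathcal A)=O_P(\log T)$.*

*(ii) Otherwise, with $\kappa$ and $\nu$ as in (3),*
$$
T^{\frac q{q+2\kappa}}(\log T)^{-2\nu}\ \lesssim\ F_T(\mathcal A)\ \lesssim\ T^{\frac q{q+2\kappa}}. \tag{4}
$$

*(iii) If moreover $\kappa>0$, put $R_T=T^{1/(q+2\kappa)}$. A draw $\theta$ from the posterior satisfies*
$$
R_T(\log T)^{-\nu/\kappa}\lesssim|\theta|\lesssim R_T,\qquad R_T^{-\kappa}(\log T)^{-\nu}\lesssim D(\theta)\lesssim R_T^{-\kappa}.
$$

*Proof.* Given in Appendix A.2. □

In case (iii) the posterior learns the true dynamics, but its weights diverge. Its rate is polynomially slower than $T^{-1/2}$, although the model has finitely many parameters. The two classical orders reappear under extreme tail behaviours of the prior.

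**Corollary 1.** *Suppose that $\mathcal A$ does not realize $N^*$ and that $\kappa>0$. Keep Assumptions 1 and 2, except for the bounds on $\pi$. If $\pi$ has bounded support, then $F_T\asymp T$. If $\pi(\theta)\ge c(1+|\theta|)^{-C}$, then $F_T=O_P(\log T)$.*

*Proof.* Given in Appendix A.2. □

## 4 Selection of the number of hidden layers

In this section $N^*$ is not constant and is realized by an architecture $\mathcal A_0$ of depth $\ell$.

### 4.1 Networks of arbitrary width

**Theorem 3.** *(i) No architecture of depth $L\neq\ell$ realizes $N^*$.*

*(ii) Let $\mathcal A_{k,n}$ be obtained from $\mathcal A_0$ by inserting $k\ge1$ fully connected hidden layers, each with at least $2n\ge2$ nodes, just before the output layer. Then*
$$2k(n-1)+2\le\kappa(\mathcal A_{k,n},N^*)<\infty .$$

*Proof.* Given in Appendix A.3. □

Part (i) follows directly from the identification theorem of Vlačić and Bölcskei (2021), which completed the work of Fefferman (1994). By itself it does not separate the depths statistically, because the deeper models in (ii) come arbitrarily close to the truth. Theorem 2 supplies the separation.

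**Corollary 2.** *Under Assumptions 1 and 2, compare finitely many architectures, at least one of which realizes $N^*$. There is $c>0$ such that, with probability tending to one, the maximizer of the MLL has depth $\ell$ and its Bayes factor against every candidate of another depth exceeds $\exp(T^c)$.*

*Proof.* Some candidate has penalty $O_P(\log T)$. By Theorem 3(i), every candidate of another depth satisfies (4). Take $c$ smaller than all the exponents that occur. □

**Corollary 3.** *Let Assumptions 1 and 2 hold with a common $q$, and fix $n\ge2$ and $k\ge1$. For every sufficiently large fixed $k'$, with probability tending to one,*
$$\mathrm{MLL}_T(\mathcal A_0)>\mathrm{MLL}_T(\mathcal A_{k',n})>\mathrm{MLL}_T(\mathcal A_{k,n}),$$
*and both differences grow at least like a power of $T$.*

*Proof.* By Theorem 3(ii), $\kappa(\mathcal A_{k,n},N^*)<\kappa(\mathcal A_{k',n},N^*)<\infty$ for large $k'$. Apply Theorem 2 to the three architectures. □

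An MLL that rises sharply between two depths is therefore not evidence that the true network is deep. Both candidates may already be too deep.

### 4.2 The one factor and multiple factor structures

For the architectures of Dufays and Nongni (2018), the exponent can be computed and the logarithms removed.

**Theorem 4.** *Let $\mathcal A_0$ be a one factor or a multiple factor structure, and let $\mathcal A$ be the structure of the same type with depth $L$. Then (3) holds with $\nu=0$, with $\kappa=0$ if $L<\ell$ and with $\kappa=2$ if $L>\ell$. Consequently, under Assumptions 1 and 2,*

$$
F_T(\mathcal A)\ \begin{cases}\asymp T & \text{if } L<\ell,\\ =O_P(\log T) & \text{if } L=\ell,\\ \asymp T^{q/(q+4)} & \text{if } L>\ell.\end{cases}
$$

*In particular, for a Gaussian prior and any $L>\ell$, the penalty has order $T^{1/3}$ and a posterior draw satisfies $|\theta|\asymp T^{1/6}$ and $D(\theta)\asymp T^{-1/3}$.*

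*Proof.* Given in Appendix A.4. □

The contrast with Theorem 3(ii) has a simple cause. Along a chain, every logistic node distorts the signal in the same direction, as measured by the Schwarzian derivative. The errors of superfluous layers then add up. With two nodes per signal, they can cancel.

## 5 Conclusion

A superfluous logistic layer is penalized by a power of the sample size. The power is fixed by the tail of the prior and by a rational number attached to the architecture and the true dynamics. This justifies choosing the depth of an ANN-GARCH model by marginal likelihood when a correct candidate is available. It also shows that the resulting Bayes factors cannot be approximated by counting parameters. They are highly sensitive to the prior, and they can rank wrong depths in a misleading order.

The volatility equation enters the proofs only through Lemmas 3 and 4, so the theorems carry over to any likelihood for which those lemmas hold. We have proved them for Gaussian innovations and the inputs of Assumption 1. Unbounded inputs and rolling variances of the modelled series are not covered. We also leave open the exact value of $\kappa$ for wide networks and the leading constant in the cube-root law.

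## A Proofs

The positive constants $c$ and $C$ may change from line to line. They never depend on $R$, $T$ or the fitted parameters.

### A.1 Proof of Theorem 1

A set or function is *definable in $\mathbb R_{\rm an}$* if it is described by a first-order formula in polynomials and analytic functions restricted to boxes. It is *definable in $\mathbb R_{\rm an,exp}$* if the real exponential is also allowed. We use three published results.

**(F1)** The members of a family of sets definable in $\mathbb R_{\rm an,exp}$ have a uniformly bounded number of connected components (van den Dries and Miller, 1994).

**(F2)** A positive function of $R$ definable in $\mathbb R_{\rm an}$ is asymptotic, as $R\to\infty$, to a positive multiple of a rational power of $R$. Only finitely many powers occur in a definable family of such functions (van den Dries, 1986; Miller, 1994).

**(F3)** If $e(z)=\sum a_iz^i$ is holomorphic in $|z|<1$ and takes no value more than $m$ times, then $\max_{|z|\le1/2}|e(z)|\le C(m)\max_{i\le m}|a_i|$ (Cartwright, 1935; Hayman, 1994, Chapter 2).

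Finiteness results such as (F1) were applied to networks by Macintyre and Sontag (1993). The use of (F3) to control a family of functions by finitely many derivatives follows Roytwarf and Yomdin (1997).

**Polynomial coordinates.** Fix $x_0\in\mathcal X$, let $W$ be the vector of weights and put $s_j=h_j(x_0)$. Since $\partial h_j=h_j(1-h_j)\,\partial u_j$, each derivative of positive order of $h_j$ at $x_0$ is a polynomial in $s_j$ and in the derivatives of positive order of $u_j$. This polynomial vanishes if $s_j\in\{0,1\}$, and also if those derivatives of $u_j$ vanish.

By recursion, all derivatives of positive order of the $u_j$ and of $N_\theta$ at $x_0$ are polynomials in $(W,s)$. We evaluate these polynomials for all $s$ in the closed unit cube. For an integer $m$, to be fixed in Lemma 1, define

$$
U(W,s)=\max_{j,I}|\partial^Iu_j|,\qquad V(x_0,W,s)=\max_I|\partial^IN_\theta-\partial^IN^*(x_0)|,
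$$

where $I$ runs over the multi-indices of orders $1$ to $m$.

Conversely, suppose that $(x_0,W,s)$ is given with all $s_j\in(0,1)$. There is a unique choice of biases for which $h_j(x_0)=s_j$ and $N_\theta(x_0)=N^*(x_0)$. It satisfies

$$
|\theta|\le C\big(1+|W|+\max_j|\operatorname{logit}s_j|\big). \tag{5}
$$

**Freezing.** To *freeze* node $j$ is to set its incoming weights to zero and $s_j$ to $1/2$. There is $\gamma>0$ with the following property. Let $R\ge2$ and $|W|\le R$, and freeze any set of nodes that satisfy $\min(s_j,1-s_j)\le\varepsilon$. Then the derivatives of the frozen pre-activations become zero, and every other derivative entering $U$ or $V$ changes by at most $R^\gamma\varepsilon$.

To see this, first round the $s_j$ concerned to $0$ or $1$. This changes each of finitely many polynomials by at most $R^\gamma\varepsilon$, and it makes the derivatives of the corresponding $h_j$ vanish. They still vanish after freezing, so the derivatives at the other nodes do not change any further.

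**Lemma 1.** *The integer $m$ can be chosen so that the following holds. For every $M$ there is $C_M$ such that, whenever $x_0\in\mathcal X$, $N_\theta(x_0)=N^*(x_0)$ and $U\le M$, we have $E(\theta)\le C_MV$.*

*Proof.* Take $x_1\in\mathcal X$ and restrict all functions to the complex line $z\mapsto x_0+z(x_1-x_0)$. Let $\Omega_r$ be the set of $z\in\mathbb C$ at distance less than $r$ from $[0,1]$. Choose $r_0$ so that, for all $x_0$ and $x_1$, the image of $\Omega_{r_0}$ lies in one complex box on a neighbourhood of which $N^*$ is holomorphic.

Call $r\le r_0$ *$k$-admissible* if all pre-activations in layers $1,\dots,k$ are holomorphic on $\Omega_r$ with imaginary parts in $(-1,1)$. For such an $r$, let $e$ be a pre-activation of layer $k+1$ if $k<L$, or a coordinate of $N_\theta-N^*$ if $k=L$. Then $e$ is holomorphic on $\Omega_r$.

The restriction of $f$ to the strip $|\operatorname{Im}u|<1$ is definable in $\mathbb R_{\rm an,exp}$. The sets $\{z\in\Omega_r:e(z)=\zeta\}$ therefore belong to finitely many definable families indexed by $(\theta,x_0,x_1,r,\zeta)$. Let $m\ge1$ be the bound given by (F1). It does not depend on $\theta$, $r$ or $M$.

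A nonconstant $e$ takes each value at no more than $m$ points. By perturbing the value, the same bound holds with multiplicities. Apply (F3) and Cauchy's estimates successively on discs of radius $r$ whose centres move along $[0,1]$ in steps of at most $r/4$. This gives

$$
\sup_{\Omega_{r/4}}|e-e(0)|\le C(m,r)\max_{1\le i\le m}|e^{(i)}(0)|, \tag{6}
$$

which is also true when $e$ is constant.

The radius $r_0$ is $0$-admissible. Suppose that $r_k$ is $k$-admissible, with $k<L$. By (6) and $U\le M$, the pre-activations of layer $k+1$ have derivatives bounded on $\Omega_{r_k/8}$ by a constant depending only on $r_k$ and $M$. They are real on $[0,1]$. Hence some $r_{k+1}$ depending only on $r_k$ and $M$ is $(k+1)$-admissible.

Finally, apply (6) with $r=r_L$ to the coordinates of $N_\theta-N^*$ and evaluate at $z=1$. □

**Lemma 2.** *Let $e$ be a pre-activation or a coordinate of $N_\theta-N^*$. For every integer $m'$ and every $\delta>0$ there is $C$ such that the following holds for all $\theta$ and all $\lambda>0$. The set of $x\in Q$ at which $|e|\le\lambda$, but some derivative of $e$ of order at most $m'$ exceeds $C\lambda$ in modulus, has measure at most $\delta$.*

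*Proof.* Consider the set $\{|e|\le\lambda,\ |\partial_ie|>B\lambda\}$, with $B\ge1$. By (F1), it meets each segment parallel to the $i$th axis in a number of intervals that is bounded uniformly in $\theta$, $\lambda$, $B$ and the segment. On each interval $\partial_ie$ has constant sign, so its length is at most $2/B$. By Fubini's theorem the set has measure $O(1/B)$.

The same argument applies to each derivative of $e$ of order $j<m'$, with $B^j\lambda$ in place of $\lambda$. Take $B$ large and $C=B^{m'}$. □

**The exponent.** For $R,M\ge1$, let
$$G(R,M)=\min\{V(x_0,W,s):\ x_0\in\mathcal X,\ |W|\le R,\ s_j\in[0,1]\text{ for all }j,\ U(W,s)\le M\}.$$
The constraint set is compact and contains points with $W=0$. The function $G$ is nonincreasing in both arguments. It is definable in $\mathbb R_{\rm an}$, because the exponential no longer appears.

The function $G$ is also positive. Otherwise, take a minimizer with $V=0$ and freeze the nodes with $s_j\in\{0,1\}$. Lemma 1 then gives a network equal to $N^*$ on $\mathcal X$, hence everywhere by analyticity, which is excluded.

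By (F2), $G(R,M)$ is asymptotic to a positive multiple of $R^{-\kappa(M)}$, where $\kappa(M)\ge0$ is rational and takes finitely many values. It is nondecreasing in $M$, so it equals a constant $\kappa$ for $M\ge M_0$. For such $M$, the function $M\mapsto\inf_{R\ge1}R^\kappa G(R,M)$ is positive, nonincreasing and definable in $\mathbb R_{\rm an}$. A second use of (F2) gives $\nu\ge0$ such that

$$
G(R,M_0)\le CR^{-\kappa},\qquad G(R,M)\ge cM^{-\nu}R^{-\kappa}\qquad(R\ge1,\ M\ge M_0). \tag{7}
$$

By monotonicity it suffices to prove (3) for large $R$. Put $\varepsilon=R^{-\gamma-\kappa-1}$.

**Upper bound.** Take a minimizer for $G(R,M_0)$ and freeze all nodes with $\min(s_j,1-s_j)\le\varepsilon$. Then $U\le M_0+1$ and $V\le CR^{-\kappa}$, and every $|\operatorname{logit}s_j|$ is $O(\log R)$. By (5), the corresponding network has $|\theta|\le CR$. Lemma 1 gives $E(\theta)\le CR^{-\kappa}$, and it remains to rescale $R$.

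**Lower bound.** Let $|\theta|\le R$. We have $D(\theta)>0$ by analyticity, and we may assume $D(\theta)<1$. Then $|N_\theta-N^*|\le D(\theta)$ on at least half of $Q$.

Apply Lemma 2 to the coordinates of $N_\theta-N^*$ with $\lambda=D(\theta)$, and to each $u_j$ with $\lambda=\log(1/\varepsilon)$. Choose $\delta$ so that the exceptional sets cover less than half of $Q$. We obtain a point $x_0\in Q$ at which $V\le CD(\theta)$ and every hidden node satisfies one of two conditions:

- $|u_j(x_0)|>\log(1/\varepsilon)$, so that $\min(s_j,1-s_j)\le\varepsilon$;
- the derivatives of $u_j$ up to order $m$ are at most $C\log R$ in modulus.

Freezing the nodes of the first kind shows that
$$G(R,C\log R)\le CD(\theta)+R^{-\kappa-1}.$$
Together with (7), this proves the lower bound in (3).

Finally, (3) shows that $\kappa$ is determined by $Q$ alone and also by $\mathcal X$ alone. Any two boxes lie in a common box, so $\kappa$ depends on neither. □

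### A.2 Proofs of Theorem 2 and Corollary 1

The two lemmas below adapt standard arguments to the recursion (2). The first follows the prior mass bound of Barron (1998). The second follows the bracketing bounds of Wong and Shen (1995).

Put $\Lambda_T=\log(\mathcal L_T/\mathcal L_T^*)$. Then $\mathbb Ee^{\Lambda_T}=1$, so $\mathbb Ee^{-F_T}=1$ and the negative part of $F_T$ is $O_P(1)$. On $\mathcal X$, the functions $w^*$ and $\beta^*$ are bounded away from zero and $\beta^*\le\bar\beta<1-\alpha^*$. Hence $\sigma_t^{*2}\ge c$ and $\sup_t\mathbb E\sigma_t^{*2}<\infty$.

Iterating (2) gives $\sigma_t^2=\sum_{j=0}^tA_{t,j}$, where $A_{t,t}=\beta(x_t)\cdots\beta(x_1)\sigma_0^2$ and
$$A_{t,j}=\beta(x_t)\cdots\beta(x_{t-j+1})\big(w(x_{t-j})+\alpha y_{t-j-1}^2\big)\qquad(j<t).$$
Call two specifications *$\varepsilon$-close* if their values of $(N_1,N_2,\operatorname{logit}\alpha)$ differ by at most $\varepsilon$ on $\mathcal X$. The functions $\log f$, $\log(1-f)$ and $\log(-\log f)$ are 1-Lipschitz. Two $\varepsilon$-close specifications therefore satisfy

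$$
|\log A_{t,j}-\log A'_{t,j}|\le3(j+1)\varepsilon. \tag{8}
$$

We also use that, on $\{|\theta|\le R\}$, the map $\theta\mapsto N_\theta$ has a Lipschitz constant polynomial in $R$ for the uniform norm on $\mathcal X$.

**Lemma 3.** *We always have $\mathbb EF_T^+\le CT$. Moreover, there is $\varepsilon_0>0$ such that, if all points of a parameter set $B$ are $\varepsilon$-close to the truth and $\varepsilon\le\varepsilon_0$, then*
$$\mathbb EF_T^+\le-\log\Pi(B)+CT\varepsilon^2+1.$$

*Proof.* Let $\rho=\sigma_t^2/\sigma_t^{*2}$. The conditional Kullback–Leibler divergence at date $t$ is
$$\tfrac12(\rho^{-1}-1+\log\rho)\le\tfrac12(\rho+\rho^{-1})-1.$$
The right side is convex in $\rho$. Also, $\rho$ is an average of the ratios $A_{t,j}/A_{t,j}^*$ with weights $A_{t,j}^*/\sigma_t^{*2}$, whose means are at most $C\bar\beta^{\,j}$. By (8), the expected divergence is at most
$$C\sum_{j\ge0}\bar\beta^{\,j}\big(\cosh(3(j+1)\varepsilon)-1\big)\le C\varepsilon^2,$$
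provided that $\bar\beta e^{3\varepsilon_0}<1$.

Let $Y$ be the average of $-\Lambda_T$ under the prior conditioned on $B$. Then $\mathbb EY\le CT\varepsilon^2$. Jensen's inequality gives $F_T\le-\log\Pi(B)+Y$ and $\mathbb EY^-\le\mathbb Ee^{-Y}\le1$. This proves the second assertion.

For the first, let $B$ be a fixed compact parameter set of positive prior mass. On $B$ the fitted variances are bounded below and have bounded means. The expected divergences are then bounded, and the same argument applies. □

**Lemma 4.** *For all $A,\delta>0$ there are $c,C$ such that, for large $T$ and with probability at least $1-\delta$,*
$$\Lambda_T(\theta,\alpha)\le-cTD(\theta)^2+C\log T\qquad\text{whenever }|\theta|\le T^A\text{ and }|\operatorname{logit}\alpha|\le T^A.$$

*Proof.* **Step 1: discretization.** Choose a grid of at most $T^C$ parameter values such that every point of the region is $1/(6T^2)$-close to a grid point. Passing to that grid point changes $D$ by at most $T^{-2}$. By (8), it changes each $\log\sigma_t^2$ by at most $1/T$.

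For a grid point, put $\lambda_t=\log(\sigma_t^2/\sigma_t^{*2})$. Let $\tilde\Lambda_T$ be the log-likelihood ratio computed with the variances $e^{1/T}\sigma_t^2$. These lie between $1$ and $e^{2/T}$ times the variances of any point assigned to the grid point. Hence $\Lambda_T\le\tilde\Lambda_T+1$ at every such point.

The Hellinger affinity of two centred normal laws with log variance ratio $\lambda$ is $\cosh(\lambda/2)^{-1/2}$. Therefore
$$\exp\Big\{\tfrac12\tilde\Lambda_T+\tfrac12\sum_{t\le T}\log\cosh\frac{\lambda_t+1/T}2\Big\}$$
has mean one. By Markov's inequality and a union bound, with probability at least $1-1/T$ all grid points satisfy
$$\tilde\Lambda_T\le-c\sum_{t\le T}\min(1,\lambda_t^2)+C\log T.$$
It remains to bound this sum below by $cTD^2$ at all grid points.

**Step 2: one block of dates.** Fix a grid point and a constant $K_1$, and let $t=t_0+p+2$ with $t_0\ge1$. We claim that, on the event $\{\sigma_{t_0}^{*2}\le K_1\}$,

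$$
\mathbb P\big(\max(|\lambda_t|,|\lambda_{t-1}|)\ge cD\ \big|\ \mathcal F_{t_0-1}\big)\ge c. \tag{9}
$$

Let $\mathcal B$ be the box of values of $(y_{t_0},\xi_{t_0+1},\dots,y_{t-1},\xi_t)$ in which $y_{t_0}\in[K,K+1]$, the other returns lie in $[-K,K+1]$, and each $\xi$ lies in $Q_0$. On $\mathcal B$, the true variances at dates $t_0,\dots,t$ are bounded above and below. By Assumption 1, the conditional law of these variables dominates a fixed multiple of Lebesgue measure on $\mathcal B$.

Write $\Delta$ for a fitted value minus the true one. By (2),
$$Z:=\Delta\sigma_t^2-\beta(x_t)\Delta\sigma_{t-1}^2=\Delta w(x_t)+\Delta\beta(x_t)\,\sigma_{t-1}^{*2}+\Delta\alpha\,y_{t-1}^2.$$
Since $0<\beta<1$, it suffices to show that $|Z|\ge cD$ on a subset of $\mathcal B$ of measure at least $c$.

The map $(N_1,N_2,\alpha)\mapsto(w,\beta,\alpha)$ is a diffeomorphism onto an open set, and the true values lie in a compact set. Hence
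$$\max(|\Delta w|,|\Delta\beta|,|\Delta\alpha|)\ge c_1D$$
on the set $Q'=\{x\in Q:|N_\theta-N^*|\ge D\}$, which covers at least half of $Q$. Let $C_1\ge1$ bound $\sigma_{t-1}^{*2}+y_{t-1}^2$ on $\mathcal B$, and put $c_2=c_1/(2C_1)$.

We use two elementary facts. Moving one return within $[K,K+1]$, with the other coordinates of $\mathcal B$ fixed, changes no input. Also, an affine function of $y^2$ with slope $a$ has modulus at least $c|a|$ for at least half of the $y\in[K,K+1]$.

If $|\Delta\alpha|\ge c_2D$, move $y_{t-1}$ within $[K,K+1]$. Then $Z$ is affine in $y_{t-1}^2$ with slope $\Delta\alpha$, and the claim follows.

Otherwise, consider the part of $\mathcal B$ where $x_t\in Q'$. It has measure at least $c$, and its definition does not involve $y_{t_0}$. Fix all coordinates except $y_{t_0}$.

- If $|\Delta\beta(x_t)|\ge c_2D$, then $Z$ is affine in $y_{t_0}^2$ with slope of modulus at least $c_2D\,\alpha^*(\min_{\mathcal X}\beta^*)^p$.
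- If $|\Delta\beta(x_t)|<c_2D$, then $|Z|\ge c_1D-c_2C_1D=c_1D/2$.

Fubini's theorem now gives (9).

**Step 3: counting blocks.** Split the sample into $n=\lfloor T/(p+3)\rfloor$ blocks. Let $I_i$ indicate that block $i$ starts with a true variance at most $K_1$, and let $J_i$ indicate the event in (9). By Markov's inequality, we can fix $K_1$ so that $\sum I_i\ge n/2$ with probability at least $1-\delta/2$. This event does not depend on the grid point.

By (9), $\exp\sum_i(c'I_i-J_i)$ has mean at most one for some $c'>0$. Thus
$$\mathbb P\Big(\sum I_i\ge n/2,\ \sum J_i\le c'n/4\Big)\le e^{-c'n/4}.$$
Each block with $J_i=1$ contributes at least $cD^2$ to $\sum_t\min(1,\lambda_t^2)$. A union bound over the grid completes the proof. □

**Proof of Theorem 2.** For (i), apply Lemma 3 to a ball of radius $1/T$ around a true parameter value.

Now let $R_T=T^{1/(q+2\kappa)}$, so that $TR_T^{-2\kappa}=R_T^q$. If $\kappa=0$, the upper bound in (4) is the first assertion of Lemma 3. If $\kappa>0$, Theorem 1 gives $\theta_T$ with $|\theta_T|\le R_T$ and $E(\theta_T)\le CR_T^{-\kappa}$. Let $B$ be the ball of radius $T^{-C'}$ around $(\theta_T,\alpha^*)$, with $C'$ large. Its points are $CR_T^{-\kappa}$-close to the truth, and $-\log\Pi(B)\le C(R_T^q+\log T)$. Lemma 3 yields $F_T\lesssim R_T^q$.

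For the lower bound, put $H_T(\theta)=TD(\theta)^2+|\theta|^q$ and use Lemma 4 with $A=\max(2,2/q)$. The complement of the region in that lemma has prior mass at most $Ce^{-cT^2}$. This also bounds the mean of its contribution to $\int e^{\Lambda_T}d\Pi$. Inside the region, combine Lemma 4 with the upper bound on $\pi$, keeping half of the prior's exponent for integrability. With probability at least $1-2\delta$, we obtain

$$
\int_{\{H_T\ge r\}}e^{\Lambda_T}\,d\Pi\le T^Ce^{-cr}\qquad\text{for all }0\le r\le T^2. \tag{10}
$$

If $|\theta|>R_T$, then $H_T\ge R_T^q$. If $|\theta|\le R_T$, Theorem 1 gives $H_T\ge cR_T^q(\log T)^{-2\nu}$. Using this common lower bound as $r$ in (10) proves (ii).

For (iii), take $r=MR_T^q$ in (10), with $M$ large, and use $F_T\lesssim R_T^q$. This shows that a posterior draw satisfies $H_T(\theta)\lesssim R_T^q$, which gives both upper bounds. Theorem 1 with $R=2+|\theta|$ then gives
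$$(2+|\theta|)^{-\kappa}(\log T)^{-\nu}\lesssim D(\theta).$$
Combining this with each upper bound gives the two lower bounds. □

**Proof of Corollary 1.** On a bounded support, $D\ge c$ by Theorem 1. Lemmas 3 and 4 then give $F_T\asymp T$, with extreme values of $\alpha$ treated as above. For polynomial tails, use the ball $B$ above with $R_T$ replaced by $T^{1/(2\kappa)}$. Then $T\varepsilon^2=O(1)$ and $-\log\Pi(B)=O(\log T)$. □

### A.3 Proof of Theorem 3

(i) Nonconstant affine maps are unbounded, while networks of positive depth are bounded. We may therefore assume $L,\ell\ge1$. Since $f(u)=(1+\tanh(u/2))/2$, we may work with tanh networks.

Call a layered tanh network *regular* if it satisfies two conditions:

- every hidden node has a nonzero incoming weight and reaches an output through nonzero weights;
- no two nodes have the same incoming weights and bias up to a common sign.

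Vlačić and Bölcskei (2021) prove that two regular layered tanh networks with the same input–output map are isomorphic up to sign changes.

Any network can be made regular by repeatedly absorbing constant nodes into biases, merging duplicates and deleting nodes that reach no output. These operations preserve the map. They also preserve the facts that edges join consecutive layers and that the outputs read only the last hidden layer. If the map is not constant, no layer becomes empty, so the depth is unchanged. Two networks realizing $N^*$ therefore have the same depth.

(ii) The exponent is finite by (i) and Theorem 1. Put $J=k(n-1)$ and split $\{1,\dots,J\}$ into sets $I_1,\dots,I_k$ of size $n-1$. Define
$$\varphi_l(z)=\frac{\tanh(\delta z)}\delta+\sum_{i\in I_l}c_i\tanh(iz),\qquad\Phi=\varphi_k\circ\dots\circ\varphi_1,$$
where $i$ is an integer index and the first term equals $z$ at $\delta=0$. The function $\Phi$ is odd in $z$ and analytic in $(\delta,c,z)$. At $(\delta,c)=0$ it is the identity, and $\partial\Phi/\partial c_i=\tanh(iz)$.

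Write $\tanh z=\sum_ja_jz^{2j+1}$, where all $a_j$ are nonzero. At $(\delta,c)=0$, the Jacobian of the coefficients of $z^3,z^5,\dots,z^{2J+1}$ with respect to $c$ is $(a_ji^{2j+1})_{1\le j,i\le J}$. This is a rescaled Vandermonde matrix, so it is invertible. By the implicit function theorem, there are $\delta\neq0$ and $c$ such that
$$\Phi(z)=az+O(z^{2J+3}),\qquad a\ne0.$$
For $J=0$, any $\delta\ne0$ will do.

Apply $z\mapsto R\,\Phi(z/R)/a$ to each coordinate of $N^*$. The result is a network of architecture $\mathcal A_{k,n}$ with $|\theta|=O(R)$ and $E(\theta)=O(R^{-2J-2})$. Hence $\kappa\ge2J+2$. □

### A.4 Proof of Theorem 4

By Theorem 2, it suffices to prove the assertions about (3). The upper bound is trivial if $L<\ell$. If $L>\ell$, append to each true chain the map $z\mapsto R\tanh^{\circ(L-\ell)}(z/R)$. This gives $|\theta|=O(R)$ and $E(\theta)=O(R^{-2})$.

For the lower bounds, let $L\ne\ell$ and suppose that $D_n=D(\theta_n)\to0$. By Theorem 3(i), $D_n>0$. We show that $L>\ell$ and that $|\theta_n|^2D_n$ is bounded away from zero along a subsequence. Both lower bounds then follow by contradiction.

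**Step 1: reduction to one chain.** Choose an output coordinate of $N^*$ and an input on which it depends. Apply Lemma 2 for every order $m'$, with exceptional sets whose measures sum to less than half that of $Q$. This gives points $x_n\in Q$ at which every fixed derivative of $N_{\theta_n}-N^*$ is $O(D_n)$. Pass to a subsequence along which $x_n$ converges.

Restrict the chosen output to the line through $x_n$ in the chosen direction, with $x_n$ as origin. In both structures we obtain univariate chains $g_n$ and $g_n^*$, of depths $L$ and $\ell$. The derivatives $g_n'(0)$ and $(g_n^*)'(0)$ have a common nonzero limit. In particular, all weights along $g_n$ are nonzero for large $n$. Put $\Psi_n=(g_n-g_n(0))/g_n'(0)$ and define $\Psi_n^*$ in the same way. Then

$$
\Psi_n-\Psi_n^*=O(D_n). \tag{11}
$$

Here and below, such estimates are meant for each Taylor coefficient at zero.

**Step 2: a normal form.** Define
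$$\chi_r(z)=\frac z{1-rz},\qquad\tau_v(z)=\frac{\tanh(\sqrt v\,z)}{\sqrt v},\qquad\psi_{r,v}=\chi_r\circ\tau_v,$$
with $\tau_0(z)=z$. The Taylor coefficients of these maps are polynomials in $(r,v)$, and $\chi_r\circ\chi_{r'}=\chi_{r+r'}$.

Consider a chain $g$ with pre-activations $u_1,\dots,u_L$, and set $u_{L+1}=g$. Put
$$\mu_j=u_j'(0),\qquad s_j=f(u_j(0)),\qquad z_{j-1}=\frac{u_j-u_j(0)}{\mu_j}.$$
Then $z_0=z$ and $z_L=\Psi$. The addition formula for $\tanh$ gives
$$z_j=\psi_{r_j,v_j}(z_{j-1}),\qquad v_j=\mu_j^2/4,\qquad r_j=(1-2s_j)\mu_j/2,$$
so that $r_j^2<v_j$. The weight $W_{j+1}$ that leaves node $j$ satisfies

$$
|W_{j+1}|=\frac{|\mu_{j+1}|}{s_j(1-s_j)|\mu_j|}\ge\frac{2|\mu_{j+1}|}{\sqrt{v_j}}. \tag{12}
$$

On the closed region $r^2\le v$, the map $\psi_{r,v}$ is analytic on $\mathbb R$ with positive derivative. There are three cases:

- if $v=0$, it is the identity;
- if $r^2=v>0$, it is the exponential map $(e^{2rz}-1)/(2r)$;
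- if $r^2<v$, it is bounded and its derivative vanishes at $\pm\infty$.

Let $\mathcal Sg=\frac34(g''/g')^2-\frac12g'''/g'$, which is $-1/2$ times the Schwarzian derivative. Then $\mathcal S\chi_r=0$ and $\mathcal S\psi_{r,v}=v$. The chain rule $\mathcal S(g\circ h)=(\mathcal Sg\circ h)\,h'^2+\mathcal Sh$ gives

$$
\mathcal S\Psi=\sum_jv_j\,(z_{j-1}')^2. \tag{13}
$$

This persistence of sign under composition is familiar from interval dynamics (Singer, 1978).

At $z=0$, (11) and (13) show that $\sum_jv_j$ stays bounded along our sequence. We may thus assume that all fitted pairs $(r_j,v_j)$ converge in the closed region. The true pairs converge to limits with $r_j^{*2}<v_j^*$. By (11) and analyticity, the two limiting compositions $\Psi$ and $\Psi^*$ agree on $\mathbb R$. Call a fitted layer *idle* if its limit has $v_j=0$, and *active* otherwise.

**Step 3: the active layers are the true layers.** Let $\psi_1,\dots,\psi_k$ be the limits of the active layers, renumbered in order. We prove by induction on $\ell$ that $k=\ell$ and $\psi_j=\psi_j^*$ for all $j$. If $k=0$ or $\ell=0$, this follows from (13) at zero.

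Otherwise $\Psi^*$ is bounded and $\mathcal S\Psi^*\to v_1^*$ at $\pm\infty$. The map $\psi_1$ cannot be exponential. If it were, either $k=1$ and $\Psi$ would be unbounded, or $k\ge2$ and $\mathcal S\Psi\ge v_2\psi_1'^2$ would be unbounded. Thus $r_1^2<v_1$, and letting $z\to\infty$ in (13) gives $v_1=v_1^*$.

It follows that $\psi_1=\chi_\rho\circ\psi_1^*$, with $\rho=r_1-r_1^*$. Let $\Xi$ and $\Xi^*$ be the compositions of the remaining layers. Then $\Xi\circ\chi_\rho=\Xi^*$ near zero.

Suppose that $\rho\ne0$. The identity persists as $z$ moves from $0$ towards the pole $1/\rho$, where $\Xi^*$ and $\mathcal S\Xi^*$ remain bounded. If $k=1$, the left side is $\chi_\rho$, which is unbounded. If $k\ge2$, then $\mathcal S(\Xi\circ\chi_\rho)\ge v_2\chi_\rho'^2$ is unbounded. Both cases are impossible. Hence $\rho=0$ and $\Xi=\Xi^*$, and the induction hypothesis applies.

In particular $L\ge\ell$. Since $L\neq\ell$, we have $L>\ell$ and at least one layer is idle.

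**Step 4: idle layers cannot be compensated.** Let $\bar v_n$ be the sum of the $v_j$ over the idle layers of $g_n$. We show that $\bar v_n=O(D_n)$.

The active layers divide the idle ones into runs $i=0,\dots,\ell$, some of which may be empty. Let $t_i$ and $\rho_i$ be the sums of the $v_j$ and of the $r_j$ over run $i$. The composition of this run is
$$\tau_{t_i}\circ\chi_{\rho_i}+o(t_i).$$
Indeed, each coefficient of the difference is a polynomial in the $(r_j,v_j)$ of the run. It has no linear part and vanishes when all $v_j=0$. Moreover, $0\le v_j\le t_i$ and all these variables tend to zero.

Define
$$\Gamma(\vartheta)=\tau_{t_\ell}\circ\psi_{r_\ell,v_\ell}\circ\dots\circ\tau_{t_1}\circ\psi_{r_1,v_1}\circ\tau_{t_0}\circ\chi_{r_0},$$
where $\vartheta$ collects the $3\ell+2$ parameters shown. Since $\chi_\rho\circ\psi_{r,v}=\psi_{r+\rho,v}$, we can write
$$\Psi_n=\Gamma(\vartheta_n)+o(\bar v_n),\qquad\Psi_n^*=\Gamma(\vartheta_n^*).$$
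The $t_i$ sum to $\bar v_n$ in $\vartheta_n$, whereas $r_0$ and all the $t_i$ vanish in $\vartheta_n^*$. By Step 3, the two sequences have the same limit $\vartheta^*$.

We claim that the partial derivatives of $\Gamma$ at $\vartheta^*$ are linearly independent. Let $z_i$ now denote the intermediate maps of the limiting true chain. After division by $(\Psi^*)'$, the operators $\partial_{r_i}$, $\partial_{t_i}$ and (for $i\ge1$) $r_i\partial_{r_i}+2v_i\partial_{v_i}$ applied to $\Gamma$ give, respectively,
$$\frac{z_i^2}{z_i'},\qquad-\frac{z_i^3}{3z_i'},\qquad\frac{z_{i-1}}{z_{i-1}'}-\frac{z_i}{z_i'}.$$
The last formula comes from $\psi_{\lambda r,\lambda^2v}(z)=\psi_{r,v}(\lambda z)/\lambda$. Since $v_i^*>0$, it suffices to show that a relation
$$\sum_{i=0}^\ell\frac{P_i(z_i)}{z_i'}=0,$$
with polynomials satisfying $P_i(0)=0$, forces all $P_i$ to vanish.

This is clear for $\ell=0$. For $\ell\ge1$, multiplication by $z_1'$ gives $P_0(z)z_1'+B(z_1)=0$, where
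$$B(z_1)=\sum_{i\ge1}\frac{P_i(z_i)}{dz_i/dz_1}$$
is analytic in $z_1$ on the whole real line. Both $z_1$ and $z_1'$ are analytic functions of $\zeta=\exp(-2\sqrt{v_1^*}\,z)$ at $\zeta=0$. So $P_0(z)$ is meromorphic in $\zeta$ at zero. Unless it vanishes, it is therefore asymptotic to a nonzero multiple of an integer power of $\zeta$ as $z\to+\infty$. A polynomial with this property is constant, so $P_0=0$. The remaining relation $B=0$ has the same form for a shorter chain, and the claim follows by induction.

Finitely many Taylor coefficients of $\Gamma$ thus form an immersion at $\vartheta^*$. With (11), this gives
$$\bar v_n\le(\ell+1)|\vartheta_n-\vartheta_n^*|\le CD_n+o(\bar v_n),$$
and therefore $\bar v_n=O(D_n)$.

**Step 5: a large weight.** Let $j$ be the last idle layer. Then $|\mu_{j+1}|$ is bounded away from zero, because $\mu_{j+1}$ either belongs to an active layer or equals $g_n'(0)$. By (12) and Step 4,
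$$|\theta_n|\ge c\,\bar v_n^{-1/2}\ge c\,D_n^{-1/2},$$
as required. □
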